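# Bounded Norm Infinite Width ReLU Nets at Finite Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ongie, Willett, Soudry and Srebro identified the weight norm that a two-layer ReLU network of unbounded width needs to represent $f:\mathbb R^d\to\mathbb R$ with a Radon-domain seminorm, the $\mathcal R$-norm. Their theorem assumes a free linear unit and concerns only the limit of zero error. We remove both restrictions. For every Lipschitz $f$ and every accuracy $\varepsilon$, we bound the required norm above and below by an explicit finite-resolution $\mathcal R$-norm, at two polynomially related resolutions and with leading constant one. In the limit, the cost without a linear unit is the $\mathcal R$-norm plus the distance from the linear part of $f$ to a zonoid. For every nonzero compactly supported continuous piecewise linear $f$, we show that the cost of accuracy $\varepsilon$ is asymptotic to an explicit constant times $\log^{2\lfloor d/2\rfloor}(1/\varepsilon)$. This answers the question of Ongie et al. about the pyramid function, and shows that their infinite depth separation is only polylogarithmic at finite accuracy.

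## 1 Introduction

When a network is wide enough to fit any data, what it learns depends on how much weight norm each function requires. For two-layer ReLU networks this *representational cost* was computed by Savarese et al. (2019) in one dimension and by Ongie et al. (2020), henceforth OWSS, in all dimensions. The main theorem of OWSS is
$$\overline R_1(f)=\|f\|_{\mathcal R}.\tag{1}$$
Here $\overline R_1$ is the limiting cost, as the error tends to zero, for networks with an extra unpenalized linear unit. Up to a constant, $\|f\|_{\mathcal R}$ is the $L^1$-norm of the Radon transform of $(-\Delta)^{(d+1)/2}f$.

This leaves two gaps. For the ordinary architecture, which has no linear unit, OWSS give only bounds. More seriously, both sides of (1) are infinite for functions as simple as the pyramid $[1-\|x\|_1]_+$. In that case (1) does not say whether accuracy $\varepsilon$ costs $\log(1/\varepsilon)$ or a large power of $1/\varepsilon$. OWSS (Section 5.4) ask for a quantitative lower bound for the pyramid.

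We address both gaps:

- We prove a finite-accuracy form of (1) for all Lipschitz functions, with or without the linear unit. Equation (1) is a limiting case. (Theorem 1(a), (b))
- We give an exact formula for the limiting cost without the linear unit. (Theorem 1(c))
- We find the exact asymptotic cost, including the constant, of every compactly supported continuous piecewise linear (CPWL) function. For the planar pyramid it is $8(1+\sqrt2)\pi^{-2}\log^2(1/\varepsilon)$. (Theorem 2)
- We find the order of growth for every function computed by a finite ReLU network of any depth. It is always an even power of $\log(1/\varepsilon)$. (Theorem 3)

### 1.1 Related Work

Parhi and Nowak (2021) extended the Radon description to powers of the ReLU and proved representer theorems. Siegel and Xu (2023) compared it with variation and Barron norms. Ongie and Parhi (2026, Section 8) recover (1), again with an unpenalized skip connection, from a general theory of representation costs. These characterizations concern zero error. Without the linear unit, we know of exact formulas only for $d=1$ (Savarese et al., 2019; Boursier and Flammarion, 2023).

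At finite accuracy, Bach (2017) bounded the cost of Lipschitz functions by a power of $1/\varepsilon$. He used smoothing on the sphere, and he also connected ReLU networks with zonoids. Wojtowytsch (2026) gives logarithmic upper bounds for certain harmonic functions. Parkinson et al. (2024) prove norm-based depth separations as the dimension grows. Our bounds are two-sided and apply to each individual function in a fixed dimension.

McCarty (2023) proved the conjecture of OWSS that a CPWL function of finite cost is a finite two-layer network; see also E and Wojtowytsch (2022). For functions with finitely many pieces, Theorem 3 is a sharp quantitative form of that result.

We borrow three ideas from polyhedral geometry. The expansion of a Fourier transform over flags follows Diaz, Le and Robins (2016). Isolating one flag in a thin frequency cone is a device of Lev and Liu (2019). The decomposition in Appendix D is a variant of one by Koutschan, Ponomarchuk and Schicho (2024).

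## 2 Infinite Width ReLU Networks

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $B_r$ is the closed ball of radius $r$ about $0$. For a finite signed measure $\beta$ on $\mathbb S^{d-1}\times\mathbb R$, with total variation $\|\beta\|_1$, put
$$h_\beta(x)=\int\big([w\cdot x-b]_+-[-b]_+\big)\,d\beta(w,b).$$
A *net* is a function $g=h_\beta+u\cdot x+c$. It is *finite* if $\beta$ has finite support. In that case $\|\beta\|_1$ is half the sum of the squared non-bias weights of the ReLU units, after optimal rescaling.

We charge a price $\lambda\in[0,1]$ for the linear unit, so the *cost* of the net is $\|\beta\|_1+\lambda|u|$. For bounded $\Omega$, define
$$R^\lambda_\varepsilon(f;\Omega)=\inf\Big\{\|\beta\|_1+\lambda|u| : g\text{ a finite net},\ \sup_\Omega|f-g|\le\varepsilon\Big\},$$
$$R^\lambda_\varepsilon(f)=R^\lambda_\varepsilon(f;B_{1/\varepsilon}),\qquad R^\lambda(f)=\lim_{\varepsilon\to0}R^\lambda_\varepsilon(f)=\sup_{\varepsilon>0}R^\lambda_\varepsilon(f).$$

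Then $R^0$ is the functional $\overline R_1$ of OWSS. Also $R^1$ is their cost $\overline R$ without a linear unit: on a bounded set, $u\cdot x$ equals a constant plus one ReLU unit of cost $|u|$ with a large bias. Their extra constraint $g(0)=f(0)$ can be met by doubling $\varepsilon$, so it does not affect the limits.

We use the following standard fact.

> **(D)** Every net is a locally uniform limit of finite nets of no greater cost.

To see this, discard the mass of $\beta$ outside a large compact set, partition that set finely, and move the mass of each part to one of its points.

### 2.1 Accounting for the linear part

Let $\beta^+$ be the even part of $\beta$ under $(w,b)\mapsto(-w,-b)$. Since $[t]_+=(|t|+t)/2$,
$$h_\beta+u\cdot x=h_\alpha+v\cdot x,\qquad\text{where}\quad\alpha=\beta^+,\quad v=u+\tfrac12\int w\,d\beta.\tag{2}$$
Reversing the orientation of units changes $v$ without changing $\alpha$. The vectors obtainable in this way form the zonoid
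$$Z(\alpha)=\Big\{\tfrac12\int s(w,b)\,w\,d|\alpha| : s\text{ measurable},\ |s|\le1\Big\}.$$
Set
$$N_\lambda(\alpha,v)=\|\alpha\|_1+\lambda\operatorname{dist}(v,Z(\alpha)).$$

**Lemma 1.** *Let $0\le\lambda\le2$. Then $N_\lambda$ is a seminorm on pairs $(\alpha,v)$ with $\alpha$ even. It equals the minimum of $\|\beta\|_1+\lambda|u|$ over all $(\beta,u)$ related to $(\alpha,v)$ as in (2).*

The proof is in Appendix A.

## 3 The Radon Transform and Its Dual

We write $\hat\varphi(\xi)=\int\varphi(x)e^{-i\xi\cdot x}dx$. For functions of $(w,b)$, a hat denotes the transform in $b$. The Radon transform $\mathcal R\varphi(w,b)$ is the integral of $\varphi$ over the hyperplane $w\cdot x=b$. Its dual is $\mathcal R^*\psi(x)=\int\psi(w,w\cdot x)\,dw$. The Fourier slice theorem states that $\widehat{\mathcal R\varphi}(w,\sigma)=\hat\varphi(\sigma w)$.

Let $\gamma_d=\frac1{2(2\pi)^{d-1}}$. For an even Schwartz function $\psi$ on $\mathbb S^{d-1}\times\mathbb R$, put $T\psi=-\gamma_d(-\Delta)^{(d+1)/2}\mathcal R^*\psi$. Fourier inversion in $b$ and polar coordinates give
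$$\widehat{T\psi}(\xi)=-|\xi|^2\,\hat\psi(\xi/|\xi|,|\xi|).\tag{3}$$
One has $T\psi=O(|x|^{-d-2})$ (OWSS, Lemma 8, due to Solmon). For Lipschitz $f$ the $\mathcal R$-norm is
$$\|f\|_{\mathcal R}=\sup\{\langle f,T\psi\rangle:\|\psi\|_\infty\le1\},$$
and for other $f$ it is $+\infty$. We use the following result (OWSS, Lemma 10 and its proof).

> **(U)** $\|f\|_{\mathcal R}<\infty$ if and only if $f=h_{\alpha_f}+v_f\cdot x+c$ for some finite even measure $\alpha_f$. This representation is unique. Moreover $\|f\|_{\mathcal R}=\|\alpha_f\|_1$, and $\langle f,T\psi\rangle=\int\psi\,d\alpha_f$ for every even Schwartz $\psi$.

By dominated convergence, $v_f\cdot x=\lim_{t\to\infty}(f(tx)-f(-tx))/2t$. The vector $v_f$ is what OWSS call $\nabla f(\infty)$.

## 4 Representational Cost at Finite Accuracy

A general Lipschitz function has no representing measure. It does, however, have a smoothed and truncated one at each resolution $0<\delta\le1$.

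Let $G$ be the centered Gaussian density on $\mathbb R$ with variance $\delta^2$. Fix a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\zeta(0)>0$. On the sphere, let $K(w,\omega)$ be proportional to $\zeta(|w-\omega|^2/\delta^4)$, normalized so that $\int K(w,\omega)\,d\omega=1$. Put
$$\psi_{w,b}(\omega,t)=\tfrac12\big[K(w,\omega)G(t-b)+K(-w,\omega)G(t+b)\big],$$
$$\alpha_{f,\delta}(w,b)=\langle f,T\psi_{w,b}\rangle\,\mathbf 1_{|b|\le1/\delta}.$$
We regard this even function as the density of a measure. The corresponding smoothing of $f$ is
$$S_\delta f=\mathcal K(G^{\otimes d}*f),\qquad\mathcal K\phi(x)=\int K(x/|x|,\omega)\,\phi(|x|\omega)\,d\omega,$$
with $\mathcal K\phi(0)=\phi(0)$.

**Lemma 2.** *For every Lipschitz $f$ there are unique $v_{f,\delta}\in\mathbb R^d$ and $c\in\mathbb R$ such that $S_\delta f=h_{\alpha_{f,\delta}}+v_{f,\delta}\cdot x+c$ on $B_{1/\delta}$.*

Both $\alpha_{f,\delta}$ and $v_{f,\delta}$ are linear in $f$. The latter can be read off from $d+1$ values of $S_\delta f-h_{\alpha_{f,\delta}}$.

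**Definition 1.** The *$\mathcal R$-norm at resolution $\delta$* is the seminorm $\|f\|_{\lambda,\delta}=N_\lambda(\alpha_{f,\delta},v_{f,\delta})$.

It is finite for every Lipschitz $f$ and involves no optimization over networks. For $\lambda=0$ it is simply $\|\alpha_{f,\delta}\|_1$.

**Theorem 1.** *Let $\lambda\in[0,1]$ and $0<\varepsilon,\delta\le1$. Let $f$ be $L$-Lipschitz, with $L\ge1$.*

*(a) If $\delta\le\varepsilon/(2\sqrt d\,L)$, then $R^\lambda_\varepsilon(f)\le\|f\|_{\lambda,\delta}$.*

*(b) With $C$ depending only on $d$ and $\zeta$,*
$$\|f\|_{\lambda,\delta}\le R^\lambda_\varepsilon(f)+C\varepsilon\delta^{-2d-5}\big(L+R^\lambda_\varepsilon(f)\big).$$

*(c) We have $\|f\|_{\lambda,\delta}\to R^\lambda(f)$ as $\delta\to0$. For any function $f$, Lipschitz or not, $R^\lambda(f)$ is finite if and only if $\|f\|_{\mathcal R}$ is, and then*
$$R^\lambda(f)=\|f\|_{\mathcal R}+\lambda\operatorname{dist}\big(\nabla f(\infty),Z(\alpha_f)\big).\tag{4}$$

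The proof is in Appendix B. Taking $\delta_1=\varepsilon^{1/(2d+6)}$ and $\delta_2=\varepsilon/(2\sqrt dL)$ gives
$$\frac{\|f\|_{\lambda,\delta_1}-CL\delta_1}{1+C\delta_1}\ \le\ R^\lambda_\varepsilon(f)\ \le\ \|f\|_{\lambda,\delta_2}.\tag{5}$$
Formula (4) is (1) when $\lambda=0$. When $\lambda=1$ it is the exact cost for the ordinary architecture.

**Remark 1.** One may instead ask for the least $\|\beta\|_1$ with $f=h_\beta+c$ on all of $\mathbb R^d$. Since $u\cdot x=[u\cdot x]_+-[-u\cdot x]_+$, Lemma 1 with $\lambda=2$ and (U) show that this minimum is
$$\|f\|_{\mathcal R}+2\operatorname{dist}\big(\nabla f(\infty),Z(\alpha_f)\big).$$
This replaces the two bounds in Theorem 2 of OWSS by an equality. The arXiv version of OWSS identifies this minimum with the limit $\overline R$, but the two can differ, because biases can escape to infinity. For $f=v\cdot x$ the minimum is $2|v|$ and the limit is $|v|$. Their bounds should be read as bounds on the minimum. Equation (1) is unaffected.

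**Example 1.** For $f(x,y)=|x|+y$ we have $\|f\|_{\mathcal R}=2$, $Z(\alpha_f)=[-1,1]\times\{0\}$ and $\nabla f(\infty)=(0,1)$. Hence $\overline R(f)=3$, while the minimum in Remark 1 is $4$.

## 5 Consequences, Applications and Discussion

### 5.1 Rates of growth

The following is immediate from (5).

**Corollary 1.** *For Lipschitz $f$ and $s>0$, we have $R^\lambda_\varepsilon(f)\asymp\log^s(1/\varepsilon)$ as $\varepsilon\to0$ if and only if $\|f\|_{\lambda,\delta}\asymp\log^s(1/\delta)$ as $\delta\to0$.*

We have not optimized the exponent $2d+5$. The gap between $\delta_1$ and $\delta_2$ means that (5) does not determine the exponent of a polynomial rate, or the constant in a logarithmic one. For piecewise linear functions we now close this gap, using test functions adapted to their geometry.

### 5.2 Piecewise linear functions

Our CPWL functions have finitely many pieces. A function $J$ on an affine subspace $E$ is *piecewise constant* if it is constant on the open cells of a finite hyperplane arrangement in $E$. Its *jump* across a hyperplane $E'\subset E$ with unit normal $e$ is
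$$x\mapsto\lim_{t\downarrow0}\big(J(x+te)-J(x-te)\big).$$
This is an almost everywhere defined, piecewise constant function on $E'$.

A *flag* $F$ is a chain of affine subspaces $\{p_F\}=E_0\subset E_1\subset\dots\subset E_d=\mathbb R^d$ with $\dim E_k=k$. Its *frame* is the orthonormal basis in which $e_k$ is parallel to $E_k$, is orthogonal to $E_{k-1}$, and has positive first nonzero coordinate. Two flags are *parallel* if their frames agree.

Starting from $\partial_{e_d}f$, take successive jumps across $E_{d-1},\dots,E_0$, with normals $e_d,\dots,e_1$. The result is a number $J_F$. Call $F$ *active* if $J_F\ne0$. Only finitely many flags are active, and we put
$$\Phi(f)=\sum_F|J_F|.$$
If $f\ne0$ has compact support, then $\Phi(f)>0$. Indeed, some first jump is nonzero because $f$ is not affine. After that, a nonzero compactly supported piecewise constant function on a subspace of positive dimension always has a nonzero jump.

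Set
$$m=2\lfloor d/2\rfloor,\qquad\kappa_d=\begin{cases}\dfrac1{\pi^{d-1}(d-1)!}&d\text{ odd},\\[2ex]\dfrac2{\pi^d\,d!}&d\text{ even}.\end{cases}$$

**Theorem 2.** *Let $f\ne0$ be CPWL with compact support, and let $\lambda\in[0,1]$. As $\varepsilon\to0$,*
$$R^\lambda_\varepsilon(f)=(1+o(1))\,\kappa_d\,\Phi(f)\,\log^m(1/\varepsilon).$$
*The same holds for $R^\lambda_\varepsilon(f;\Omega)$ whenever $\Omega$ is a bounded neighborhood of the support of $f$.*

The proof, in Appendix C, also shows that Gaussian smoothing of $f$ is asymptotically optimal among all approximations.

**Example 2.** Let $f=[1-\|x\|_1]_+$. The normal derivative jumps by $\sqrt d$ on each of $2^d$ outer simplices, and each simplex has $d!$ flags of faces. It jumps by $-2$ on a cross-polytope in each of the $d$ coordinate hyperplanes, and each of these has $2^{d-1}(d-1)!$ flags of faces. Hence $\Phi(f)=2^dd!\,(1+\sqrt d)$, and
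$$R^\lambda_\varepsilon(f)\sim\begin{cases}2d(1+\sqrt d)\big(\tfrac2\pi\log\tfrac1\varepsilon\big)^{d-1}&d\text{ odd},\\[1ex]2(1+\sqrt d)\big(\tfrac2\pi\log\tfrac1\varepsilon\big)^d&d\text{ even}.\end{cases}$$

### 5.3 Depth separation

A finite ReLU network of any depth computes a CPWL function $f$. Define the *rank* of $f$ as the least $k\ge1$ such that $f$ is a finite sum of CPWL functions, each depending only on an orthogonal projection of rank $k$. The rank is at most $d$. The functions of rank one are exactly the finite two-layer nets.

**Theorem 3.** *Let $f$ be CPWL of rank $k\ge2$, and let $\lambda\in[0,1]$. For every sufficiently large fixed $r$,*
$$R^\lambda_\varepsilon(f;B_r)\asymp\log^{2\lfloor k/2\rfloor}(1/\varepsilon)\qquad(\varepsilon\to0).$$

The proof is in Appendix D. Thus a deep network either computes a finite two-layer net, or requires two-layer norm of order at least $\log^2(1/\varepsilon)$. On a bounded domain it never requires more than order $\log^m(1/\varepsilon)$. The constants depend on $f$ and $d$, so this is consistent with separations that are exponential in the dimension.

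# Appendices

## A Proof of Lemma 1

The set $Z(\alpha)$ is convex. It is compact by weak-$*$ compactness of the unit ball of $L^\infty(|\alpha|)$. Its support function is $y\mapsto\frac12\int|w\cdot y|\,d|\alpha|$. Therefore
$$N_\lambda(\alpha,v)=\max_{|y|\le\lambda}\Big\{v\cdot y+\int\big(1-\tfrac12|w\cdot y|\big)\,d|\alpha|\Big\}.$$
The integrand is nonnegative, so $N_\lambda$ is a maximum of sublinear functionals. It is also symmetric, and hence a seminorm.

Suppose (2) holds and $|y|\le\lambda$. Then $v\cdot y\le\lambda|u|+\frac12\int|w\cdot y|\,d|\beta|$. The integrand in the display is even and $|\alpha|\le|\beta|^+$, so replacing $|\alpha|$ by $|\beta|$ does not decrease its integral. Adding the two bounds gives $N_\lambda(\alpha,v)\le\|\beta\|_1+\lambda|u|$.

Conversely, let $z=\frac12\int sw\,d|\alpha|$ be the point of $Z(\alpha)$ nearest to $v$. The even part of $s$ contributes nothing, so we may take $s$ odd. Then $\beta=\alpha+s|\alpha|$ and $u=v-z$ satisfy (2), and
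$$\|\beta\|_1=\int\Big(1+s\frac{d\alpha}{d|\alpha|}\Big)d|\alpha|=\|\alpha\|_1.\qquad\square$$

## B Proofs of Lemma 2 and Theorem 1

In this appendix, constants depend only on $d$ and $\zeta$.

**A kernel estimate.** We claim that for $|b|\le1/\delta$,
$$|T\psi_{w,b}(x)|\le C\delta^{-2d-4}(1+|x|)^{-d-2}.\tag{6}$$
By (3), $-\widehat{T\psi_{w,b}}$ is the average of the two symbols
$$\mu_\pm(\xi)=|\xi|^2e^{-\delta^2|\xi|^2/2}K(\pm w,\xi/|\xi|)\,e^{\mp ib|\xi|}.$$
Each is supported in a cone of solid angle $O(\delta^{2(d-1)})$. Since $1+|b||\xi|\le\delta^{-2}(1+\delta|\xi|)$, the product rule gives, for $|\nu|\le d+3$,
$$|\partial^\nu\mu_\pm(\xi)|\le C\delta^{-2(d-1)}|\xi|^2(\delta^2|\xi|)^{-|\nu|}e^{-\delta^2|\xi|^2/4}.$$
Split $\mu_\pm$ smoothly into shells $|\xi|\asymp2^j$, $j\in\mathbb Z$. By integration by parts, the inverse transform of the $j$th piece is bounded by
$$C\,2^{j(d+2)}e^{-c\delta^24^j}(1+\delta^22^j|x|)^{-d-3}.$$
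The sum over $j$ is at most $C\min\{\delta^{-d-2},(\delta^2|x|)^{-d-2}\}$. This proves (6).

**Properties of $\mathcal K$.** The operator $\mathcal K$ is self-adjoint because $K$ is symmetric. Changing variables by the reflection that exchanges $w$ and $x/|x|$ gives, for continuous $\rho$,
$$\mathcal K[\rho(w\cdot{})](x)=\int K(w,\omega)\,\rho(\omega\cdot x)\,d\omega.\tag{7}$$
Applied to exponentials, these two facts show that $\mathcal K$ commutes with the Fourier transform on $L^1$.

**Proof of Lemma 2.** Let $\varphi$ be smooth and compactly supported in the interior of $B_{1/\delta}$. Then $\mathcal R\varphi$ vanishes for $|b|\ge1/\delta$. By (6) and Fubini's theorem,
$$\langle h_{\alpha_{f,\delta}},\partial_i\partial_j\varphi\rangle=\iint w_iw_j\,\mathcal R\varphi\;\alpha_{f,\delta}\,dw\,db=\langle f,\chi\rangle,$$
where $\chi=\iint w_iw_j\,\mathcal R\varphi(w,b)\,T\psi_{w,b}\,dw\,db$. The formula for $\mu_\pm$ and the slice theorem give
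$$\hat\chi(\xi)=-|\xi|^2e^{-\delta^2|\xi|^2/2}\int K(w,\xi/|\xi|)\,w_iw_j\,\hat\varphi(|\xi|w)\,dw=e^{-\delta^2|\xi|^2/2}\,\mathcal K\big[\widehat{\partial_i\partial_j\varphi}\big](\xi).$$
Thus $\chi=G^{\otimes d}*\mathcal K\partial_i\partial_j\varphi$, and so $\langle f,\chi\rangle=\langle S_\delta f,\partial_i\partial_j\varphi\rangle$. The continuous function $S_\delta f-h_{\alpha_{f,\delta}}$ therefore has zero Hessian in the ball, and is affine there. $\square$

**Proof of Theorem 1(a).** We have $|G^{\otimes d}*f-f|\le\sqrt dL\delta$ and $|\mathcal Kf(x)-f(x)|\le L\delta^2|x|$. On $B_{1/\varepsilon}\subset B_{1/\delta}$ it follows that
$$|S_\delta f-f|\le(\sqrt d+1)L\delta<\varepsilon.$$
By Lemmas 1 and 2, $S_\delta f$ agrees on this ball with a net of cost $\|f\|_{\lambda,\delta}$. Now apply (D). $\square$

**Proof of Theorem 1(b).** Let $g=h_\beta+u\cdot x+c$ be a finite net of cost $M$ with $|f-g|\le\varepsilon$ on $B_{1/\varepsilon}$.

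We first show that $\|g\|_{\lambda,\delta}\le M$. By (7), $S_\delta g=h_{\tilde\beta}+\tilde u\cdot x+\tilde c$, where $|\tilde u|\le|u|$ and $\tilde\beta$ has density
$$(w,b)\mapsto\int K(w,\omega)G(b-t)\,d\beta(\omega,t).$$
In particular $\|\tilde\beta\|_1\le\|\beta\|_1$. The even part of this density is $\int\psi_{w,b}\,d\beta$, which equals $\langle g,T\psi_{w,b}\rangle$ by (U).

Units with $|b|>1/\delta$ are affine on $B_{1/\delta}$, with slope at most one. Moving them into the affine term does not increase the cost, because $\lambda\le1$. The remaining measure has even part $\alpha_{g,\delta}$. Lemma 1 and the uniqueness in Lemma 2 now give $\|g\|_{\lambda,\delta}\le M$.

Next put $D=f-g$. Comparing $g$ at $0$ and on the unit sphere gives $|u|\le L+M+2$. So $D$ is $\Lambda$-Lipschitz with $\Lambda=4(L+M)$, and
$$|D(x)|\le\varepsilon+\Lambda|x|\mathbf 1_{|x|>1/\varepsilon}\le\Lambda\varepsilon(1+|x|^2).$$
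The first bound and (6) give $|\alpha_{D,\delta}|\le C\Lambda\varepsilon\delta^{-2d-4}$. Hence $\|\alpha_{D,\delta}\|_1\le C\Lambda\varepsilon\delta^{-2d-5}$.

The second bound gives $|S_\delta D|\le C\Lambda\varepsilon$ on $B_1$. By Lemma 2, $|v_{D,\delta}|\le C\Lambda\varepsilon+\|\alpha_{D,\delta}\|_1$. Therefore
$$\|f\|_{\lambda,\delta}\le\|g\|_{\lambda,\delta}+\|D\|_{\lambda,\delta}\le M+C\varepsilon\delta^{-2d-5}(L+M).$$
Take the infimum over $g$. $\square$

**Proof of Theorem 1(c).** Letting $\varepsilon\to0$ in (b) gives $\|f\|_{\lambda,\delta}\le R^\lambda(f)$. Part (a) gives $\liminf_{\delta\to0}\|f\|_{\lambda,\delta}\ge R^\lambda_\varepsilon(f)$ for each $\varepsilon$. This proves the convergence.

If $\|f\|_{\mathcal R}<\infty$, then (U), Lemma 1 and (D) give $R^\lambda(f)\le N_\lambda(\alpha_f,v_f)$.

Conversely, suppose $R^\lambda(f)<\infty$. Choose finite nets $h_{\beta_n}+u_n\cdot x+c_n$ that converge pointwise to $f$, with costs tending to $R^\lambda(f)$. Along a subsequence, $\beta_n$ converges weak-$*$ to a measure $\bar\beta$ on the compact space $\mathbb S^{d-1}\times[-\infty,\infty]$.

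The integrand defining $h_\beta(x)$ extends continuously to this space, with value $w\cdot x$ at $b=-\infty$ and $0$ at $b=+\infty$. Hence $h_{\beta_n}$ converges pointwise, and so $c_n$ and $u_n$ converge. Let $\beta$ be the restriction of $\bar\beta$ to finite $b$. Then
$$f=h_\beta+u\cdot x+c,\qquad u=\lim u_n+\int_{b=-\infty}w\,d\bar\beta.$$
Since $\lambda\le1$, this net has cost at most $\|\bar\beta\|_1+\lambda\lim|u_n|\le R^\lambda(f)$. By (2), (U) and Lemma 1, $\|f\|_{\mathcal R}<\infty$ and $N_\lambda(\alpha_f,v_f)\le R^\lambda(f)$. $\square$

## C Proof of Theorem 2

Write $\ell=\log(1/\varepsilon)$. Constants may now depend on $f$, $\Omega$ and fixed cutoff functions, but not on $\varepsilon$. For a flag $F$ we use the coordinates $\xi_k=\xi\cdot e_k$ of its frame, and set
$$r_k(\xi)=(\xi_1^2+\dots+\xi_k^2)^{1/2},\qquad q_F(\xi)=\prod_{k=1}^{d-1}\frac{\xi_k}{r_k(\xi)^2}.$$

**Lemma 3.** *If $f$ is CPWL with compact support, then for almost every $\xi$,*
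$$-|\xi|^2\hat f(\xi)=i^{1-d}\sum_FJ_F\,q_F(\xi)\,e^{-i\xi\cdot p_F}.\tag{8}$$

*Proof.* The distribution $\Delta f$ is a finite sum of measures $J\,ds_E$. Here $E$ is a hyperplane, $ds_E$ is its surface measure, and $J$ is the jump of the normal derivative.

Now let $J$ be compactly supported and piecewise constant on an affine subspace $E$ of positive dimension. Its gradient within $E$ is $\sum_{E'}e'J'\,ds_{E'}$, where $J'$ is its jump across $E'$ with normal $e'$. Let $P$ be the orthogonal projection onto the directions of $E$. Taking Fourier transforms and pairing with $P\xi$ gives
$$\widehat{J\,ds_E}(\xi)=\sum_{E'}\frac{\xi\cdot e'}{i|P\xi|^2}\,\widehat{J'\,ds_{E'}}(\xi).$$
Apply this identity $d-1$ times. $\square$

### C.1 Upper bound

Let $L$ be a Lipschitz constant of $f$ and put $\tau=\varepsilon/(2\sqrt dL)$. Let $f_\tau$ be the convolution of $f$ with the centered Gaussian of covariance $\tau^2I$. Then $f_\tau$ is Schwartz and $|f-f_\tau|\le\varepsilon/2$.

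By (3), Plancherel's theorem and polar coordinates, $\langle f_\tau,T\psi\rangle=\iint\alpha\psi\,db\,dw$, where
$$\hat\alpha(w,\sigma)=-\gamma_d|\sigma|^{d+1}\hat f(\sigma w)e^{-\tau^2\sigma^2/2}.$$
Hence $\|f_\tau\|_{\mathcal R}\le\|\alpha\|_1$. Since $\nabla f_\tau(\infty)=0$, formula (4) gives
$$R^\lambda_\varepsilon(f;\Omega)\le R^\lambda(f_\tau)\le\|\alpha\|_1\quad\text{for every bounded }\Omega.$$

We have $q_F(\sigma w)=\sigma^{1-d}q_F(w)$. So (8) gives, for almost every $w$ and with a sign depending only on $d$,
$$\alpha(w,b)=\pm\gamma_d\sum_FJ_F\,q_F(w)\,\frac1\tau\,\theta\Big(\frac{b-w\cdot p_F}\tau\Big).$$
For odd $d$, $\theta$ is the standard Gaussian density. For even $d$, it is the Hilbert transform of that density, and $\theta(t)=1/(\pi t)+O(|t|^{-3})$ at infinity. In both cases $|\theta'(t)|\le C/(1+t^2)$.

Group the active flags by $(E_1,\dots,E_{d-1})$. Within one group, $q_F=q$ is fixed and the vertices have the form $p+t_je_1$. The numbers $J_j$ are the jumps of a compactly supported function on the line $E_1$, so $\sum_jJ_j=0$. Put $W=\sum_j|J_j|$. The group contributes to $\|\alpha\|_1$ at most
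$$\gamma_d\int|q(w)|\,I(w_1/\tau)\,dw,\qquad I(s)=\int\Big|\sum_jJ_j\theta(t-st_j)\Big|\,dt.\tag{9}$$

**The integral $I$.** Since $\sum_jJ_j=0$ and $\theta'\in L^1$, we have $I(s)\le C|s|$. For odd $d$, also $I(s)\le W$.

For even $d$ and $|s|\ge1$, split the integral at $|t|=(1+2\max_j|t_j|)|s|$. On the inner part, estimate term by term. On the outer part, cancellation bounds the integrand by $C|s|/t^2$. This gives
$$I(s)\le\tfrac2\pi W\log|s|+C.$$

**The measure $|q|\,dw$.** On each of the $2^d$ orthants of the sphere, use the coordinates $0<r_1<\dots<r_{d-1}<1$. We have $dw=dw_1\cdots dw_{d-1}/|w_d|$. The change of variables is triangular, with $\partial r_k/\partial w_k=w_k/r_k$. Therefore
$$|q(w)|\,dw=(1-r_{d-1}^2)^{-1/2}\prod_{k=1}^{d-1}\frac{dr_k}{r_k}.$$
The function $(1-r^2)^{-1/2}-1$ vanishes at $0$ and is integrable against $dr/r$ on $(0,1)$. So the image of $|q|\,dw$ under $w\mapsto r=|w_1|$ has finite mass away from $0$, and has density
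$$(1+o(1))\,\frac{2^d\log^{d-2}(1/r)}{(d-2)!\,r}\qquad(r\to0).$$

**Conclusion.** The range $r\le\tau$ contributes $O(\ell^{d-2})$ to (9). On the remaining range substitute $y=\log(1/r)$, and use $\log(1/\tau)\sim\ell$ and $2^d\gamma_d=\pi^{1-d}$. Up to a factor $1+o(1)$, (9) is at most
$$\frac W{\pi^{d-1}}\int_0^\ell\frac{y^{d-2}}{(d-2)!}\,dy\quad(d\text{ odd}),\qquad\frac{2W}{\pi^d}\int_0^\ell\frac{(\ell-y)\,y^{d-2}}{(d-2)!}\,dy\quad(d\text{ even}).$$
Both expressions equal $\kappa_dW\ell^m$. Summing over the groups proves the upper bound, uniformly in $\Omega$.

### C.2 Lower bound

We prove a local statement. Since $R^\lambda_\varepsilon\ge R^0_\varepsilon$, and $B_{1/\varepsilon}$ eventually contains any bounded set, it completes the proof of Theorem 2.

**Proposition 1.** *Let $f$ be any CPWL function and let $\Omega$ be bounded. Let $\mathcal A$ be the set of active flags whose vertex is interior to $\Omega$. Then*
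$$\liminf_{\varepsilon\to0}\ell^{-m}R^0_\varepsilon(f;\Omega)\ge\kappa_d\sum_{F\in\mathcal A}|J_F|.$$

*Proof.* Assume $\mathcal A\neq\emptyset$. We may also assume that $f$ has compact support, since for large $H$ the function
$$\max\{-P,\min\{f,P\}\},\qquad P=[H-\|x\|_1]_+,\tag{10}$$
agrees with $f$ near $\Omega$.

We construct a test function whose pairing with $f$ is large, whose pairing with each ReLU unit is at most $1+o(1)$, and which barely detects errors of size $\varepsilon$.

**Step 1: construction.** Let $\Theta\ge0$ be smooth and compactly supported in $\{0<t_1<\dots<t_d<1\}$. Writing $\mathbf 1=(1,\dots,1)$, we require
$$\Theta\le1\quad(d\text{ even}),\qquad\sup_t\int_{\mathbb R}\Theta(t+s\mathbf 1)\,ds\le1\quad(d\text{ odd}).\tag{11}$$

Subject to this, $\int\Theta$ can be made arbitrarily close to $1/m!$. For even $d$, that is the volume of the simplex. For odd $d$, take
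$$\Theta(t)=\Theta_0(t_1)\,\Theta_1(t_2-t_1,\dots,t_d-t_1).$$
Here $\Theta_1\le1$ is a compactly supported approximation to the indicator of the open ordered $(d-1)$-simplex, and $\Theta_0$ is a probability density supported in a sufficiently short interval $(0,s_0)$.

Fix $\Theta$, and put
$$a_F(\xi)=\Theta\Big(\frac{\log|\xi_1|}\ell,\dots,\frac{\log|\xi_d|}\ell\Big).$$
There is a fixed $\eta>0$ such that $\varepsilon^{-\eta}\le|\xi_k|\le\varepsilon^{\eta-1}$ on the support of $a_F$, and such that this support lies in the cone
$$\Gamma_F=\{\xi:0<|\xi_k|\le\varepsilon^\eta|\xi_{k+1}|\text{ for all }k<d\}.$$

Let $c_\varepsilon=2$ for even $d$ and $c_\varepsilon=\pi/\ell$ for odd $d$. Define
$$\hat\varphi_F(\xi)=-c_\varepsilon\,i^{1-d}\operatorname{sgn}\big(J_Fq_F(\xi)\big)\,|\xi|\,a_F(\xi)\,e^{-i\xi\cdot p_F},\qquad\varphi=\sum_{F\in\mathcal A}\varphi_F.$$
Each $\hat\varphi_F$ is smooth, Hermitian symmetric, and compactly supported away from $0$. So $\varphi$ is a real Schwartz function orthogonal to all affine functions.

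**Step 2: separation of flags.** Let $y\ne0$ be a fixed vector whose last nonzero coordinate in the frame of $F$ has index $k$. For small $\varepsilon$ we have $|\xi\cdot y|\asymp|\xi_k|$ on $\Gamma_F$.

Let $F'$ be another flag, and mark its data with primes. Let $n(j)$ be the least $n$ with $\operatorname{span}(e'_1,\dots,e'_j)\subset\operatorname{span}(e_1,\dots,e_n)$. On $\Gamma_F$ we then have $r'_j\asymp|\xi_{n(j)}|$ and $r_j\asymp|\xi_j|$. Always $n(j)\ge j$. If the flags are not parallel, the inequality is strict for some $j<d$, and so
$$\prod_{j<d}r_j\le C\varepsilon^\eta\prod_{j<d}r'_j\quad\text{on }\Gamma_F.$$
The same holds with $F$ and $F'$ exchanged. For nonparallel flags and small $\varepsilon$, it follows that
$$\Gamma_F\cap\Gamma_{F'}=\emptyset,\qquad|q_{F'}(\xi)|\le C\varepsilon^\eta\prod_{j<d}|\xi_j|^{-1}\quad\text{on }\Gamma_F.\tag{12}$$
For distinct parallel flags, take $y=p_F-p_{F'}$. This gives a constant $c_0>0$ with
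$$|w\cdot(p_F-p_{F'})|\ge2c_0|w_1|\quad\text{for }w\in\Gamma_F.\tag{13}$$

**Step 3: pairing with $f$.** By (8) and Plancherel's theorem,
$$\langle f,\varphi_F\rangle=\frac{c_\varepsilon}{(2\pi)^d}\sum_{F'}J_{F'}\int q_{F'}\operatorname{sgn}(J_Fq_F)\,\frac{a_F}{|\xi|}\,e^{i\xi\cdot(p_F-p_{F'})}\,d\xi.$$
On $\Gamma_F$ we have $|q_F|/|\xi|=(1+O(\varepsilon^{2\eta}))\prod_{k\le d}|\xi_k|^{-1}$. Also
$$\int a_F\prod_{k\le d}|\xi_k|^{-1}\,d\xi=(2\ell)^d\int\Theta.$$
These two facts evaluate the term $F'=F$.

By (12), each nonparallel term is $O(\varepsilon^\eta\ell^d)$. For a parallel $F'\ne F$, the amplitude $|q_F|a_F/|\xi|$ has gradient $O(\varepsilon^\eta\prod_k|\xi_k|^{-1})$ on its support. Since $p_F\ne p_{F'}$, one integration by parts again gives $O(\varepsilon^\eta\ell^d)$. As $c_\varepsilon(\ell/\pi)^d=m!\,\kappa_d\ell^m$, we obtain
$$\langle f,\varphi\rangle=\Big(m!\int\Theta\Big)\kappa_d\,\ell^m\sum_{F\in\mathcal A}|J_F|+o(1).\tag{14}$$

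**Step 4: pairing with one unit.** Put $\Psi_F(w,b)=\int[w\cdot x-b]_+\varphi_F(x)\,dx$. Then $\partial_b^2\Psi_F=\mathcal R\varphi_F$, and $\Psi_F\to0$ as $b\to+\infty$. The inverse transform of $-\sigma^{-2}\hat\varphi_F(\sigma w)$ has the same two properties, so it equals $\Psi_F$.

Write $A(\sigma)=a_F(\sigma w)$ and $s=b-w\cdot p_F$. Then
$$|\Psi_F(w,b)|=\begin{cases}\dfrac1\ell\,\Big|\displaystyle\int_0^\infty A(\sigma)\cos(\sigma s)\,\frac{d\sigma}\sigma\Big|&d\text{ odd},\\[2.5ex]\dfrac2\pi\,\Big|\displaystyle\int_0^\infty A(\sigma)\sin(\sigma s)\,\frac{d\sigma}\sigma\Big|&d\text{ even}.\end{cases}\tag{15}$$
This vanishes unless $w\in\Gamma_F$. For such $w$, $A(\sigma)=\Theta(t+\ell^{-1}(\log\sigma)\mathbf 1)$ for some $t$ depending on $w$. For odd $d$, (11) therefore gives $|\Psi_F|\le1$.

For even $d$ we may take $s>0$. Let
$$Q(y)=\int_0^y\frac{\sin z}z\,dz-\frac\pi2\mathbf 1_{y>1}.$$
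Then $|Q(y)|\le C\min\{y,1/y\}$. By integration by parts, the sine integral in (15) equals
$$\frac\pi2A(1/s)-\int_0^\infty A'(\sigma)Q(\sigma s)\,d\sigma.$$
Since $|\sigma A'(\sigma)|\le C/\ell$, we get $|\Psi_F|\le1+C/\ell$.

In either parity, $A$ is supported in $\sigma\ge\varepsilon^{-\eta}/|w_1|$. If $|s|\ge c_0|w_1|$, integration by parts in (15) gives
$$|\Psi_F|\le\frac C{|s|}\int_0^\infty\big|(A/\sigma)'\big|\,d\sigma\le C\varepsilon^\eta.$$
By (12) and (13), for each $(w,b)$ at most one $F\in\mathcal A$ satisfies both $w\in\Gamma_F$ and $|b-w\cdot p_F|<c_0|w_1|$. Hence $\sup|\sum_F\Psi_F|\le1+o(1)$. For every finite net $g=h_\beta+u\cdot x+c$ it follows that
$$|\langle g,\varphi\rangle|\le(1+o(1))\|\beta\|_1.\tag{16}$$

**Step 5: size and localization.** The amplitude $\operatorname{sgn}(q_F)|\xi|a_F$ has derivatives of order $\nu$ bounded by $C_\nu\varepsilon^{\eta-1}\prod_k|\xi_k|^{-\nu_k}$. A smooth dyadic partition in each coordinate splits it into $O(\ell^d)$ pieces, on which $|\xi_k|\asymp2^{j_k}\ge\varepsilon^{-\eta}/2$.

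Put $y_k=(x-p_F)\cdot e_k$. By integration by parts, for every $N$ each piece contributes to $|\varphi_F(x)|$ at most
$$C_N\,\varepsilon^{\eta-1}\,2^{j_1+\dots+j_d}\Big(1+\sum_k2^{j_k}|y_k|\Big)^{-N}.$$
The set $\Omega$ contains a fixed ball about each $p_F$ with $F\in\mathcal A$. Taking $N$ large, we conclude that
$$\varepsilon\|\varphi\|_1=O(\varepsilon^\eta\ell^d)=o(1),\qquad\int_{\mathbb R^d\setminus\operatorname{int}\Omega}(1+|x|)\,|\varphi|\,dx=o(1).\tag{17}$$

**Step 6: conclusion.** Let $g$ be a finite net with $|f-g|\le\varepsilon$ on $\Omega$, and put $M=\|\beta\|_1$. We have $|h_\beta(x)|\le M|x|$, and $|g|\le C$ on a fixed ball. So the affine part of $g$ has coefficients $O(1+M)$, and
$$|f(x)-g(x)|\le C(1+M)(1+|x|)\quad\text{on }\mathbb R^d.$$
By (16) and (17), uniformly in $g$,
$$\langle f,\varphi\rangle=\langle g,\varphi\rangle+\langle f-g,\varphi\rangle\le(1+o(1))M+o(1).$$
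Combine this with (14) and let $\varepsilon\to0$. Finally let $m!\int\Theta\to1$. $\square$

## D Proof of Theorem 3

**Upper bound.** Write $f$ as a finite sum of CPWL functions of projections of rank $k$. By (10), each summand agrees on the projection of $B_r$ with a compactly supported CPWL function on $\mathbb R^k$. Apply Theorem 2 in dimension $k$ to each summand, dividing the error $\varepsilon$ equally among them. Composing a net with an orthogonal projection preserves its cost, so adding the resulting nets gives the bound.

**Lower bound.** Choose a finite hyperplane arrangement $\mathcal H$ on whose cells $f$ is affine. Iterated jumps are also defined along partial chains $E_{d-1}\supset\dots\supset E_{d-j}$, where they give a piecewise constant function on $E_{d-j}$. By induction on the length $j$, this function vanishes unless every member of the chain is an intersection of hyperplanes of $\mathcal H$.

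Let $j=j(f)$ be the largest length of a chain with nonzero jump, with $j=0$ for affine $f$. We show by induction on $j$ that $f$ has rank at most $\max\{j,1\}$. The case $j=0$ is clear.

Let $j\ge1$, and let $E$ be the last member of a chain of length $j$ with nonzero jump. By maximality of $j$, the jump along each chain ending at $E$ is constant on $E$. Choose $x_E\in E$ lying only on those hyperplanes of $\mathcal H$ that contain $E$. Near $x_E$, $f$ agrees with a CPWL function $f_E$ that is affine on the cells of this smaller arrangement.

All affine pieces of $f_E$ agree on $E$. So, up to an affine function, $f_E$ depends only on the projection orthogonal to $E$, which has rank $j$. Along chains of length $j$ ending at $E$, the jumps of $f_E$ equal those of $f$. Along all other chains of length $j$ they vanish, since $E$ is the only intersection of codimension $j$ in the smaller arrangement. Summing over the finitely many such $E$ gives $j(f-\sum_Ef_E)<j$. This completes the induction.

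Since $f$ has rank $k\ge2$, we conclude that $j\ge k$. Choose $E$ and $x_E$ as above, and let $r>|x_E|$. Restrict $f$ to the $j$-dimensional affine subspace through $x_E$ orthogonal to $E$. The restriction has an active flag with vertex $x_E$. Restricting a net to an affine subspace does not increase its cost. Proposition 1 in dimension $j$ therefore gives, for small $\varepsilon$,
$$R^\lambda_\varepsilon(f;B_r)\ge c\,\ell^{2\lfloor j/2\rfloor}\ge c\,\ell^{2\lfloor k/2\rfloor}.\qquad\square$$
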